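\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{con}{Condition}
\newtheorem*{alg}{Net Estimator}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Pack}{Pack}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\R{\mathbb{R}}
\def\Pn{\mathbb{P}_n}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cZ{\mathcal{Z}}
\def\ve{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{High-Dimensional Additive Hazards Regression\\ With Logarithmically Many Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cohort studies often follow many subjects and record few events, and it is commonly assumed that the events must outnumber the relevant variables. We show that this assumption fails in the additive hazards model, and we determine what replaces it. Suppose there are $n$ subjects, $m$ expected events, $p$ covariates with an arbitrary unknown sub-Gaussian distribution, and at most $s$ nonzero coefficients. With $d=s\log(ep/s)$, the minimax relative squared error is of order
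\[
\min\biggl\{1,\ \frac dm,\ \sqrt{\frac{\log(e+p/\sqrt m)}{m}}+\frac1{\log(e+n/d)}\biggr\}.
\]
Consistent estimation is therefore possible if and only if $n\gg s\log(ep/s)$ and $m\gg\log(ep)$. The required number of events does not depend on $s$. When the range of the covariates is known, a convex estimator with no tuning parameter is rate optimal without any sparsity, and the condition on $n$ disappears. The source of these gains is the nonnegativity of hazards. To quantify it, we prove a sharp converse to Talagrand's sub-Gaussian comparison theorem: up to an exponentially small error, the normalized sum of $O(\log p)$ copies of any isotropic sub-Gaussian vector dominates a fixed multiple of a Gaussian vector in convex order.
\end{abstract}

\emph{Running title:} Additive Hazards Regression With Few Events

\section{Introduction}

Biobanks and disease registries link genomic measurements to the health records of hundreds of thousands of people. For any one disease, only a small fraction of these people experience the event during follow-up. Such a study has two sample sizes, the number of subjects $n$ and the number of events $m$, and the second is usually regarded as the one that matters. This view underlies the events-per-variable rules used with the Cox model (Peduzzi et al.\ 1995). In a sparse model with $p$ covariates and $s$ nonzero coefficients, it suggests that about $s\log p$ events are needed.

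When risk differences are of interest, the usual alternative to the Cox model is the additive hazards model (Lin and Ying 1994),
\begin{equation}\label{eq:model}
\lambda(t\mid Z)=\lambda_0(t)+\beta_0^\top Z,
\end{equation}
with an unspecified function $\lambda_0$. Regularized estimators for \eqref{eq:model} were proposed by Leng and Ma (2007) and Martinussen and Scheike (2009). Lin and Lv (2013) asked how large a dimension can be handled and under what conditions. They proved oracle properties for concave penalties under assumptions on population matrices. In the simplest case their weak oracle property requires $n\gg s^2\log p$, and they concluded that the theory runs parallel to that of linear regression. Oracle inequalities of order $s\log p/n$ were obtained by Ga\"iffas and Guilloux (2012) and Zhang et al.\ (2017), and Hou, Bradic, and Xu (2023) developed inference for a treatment effect.

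These are sufficient conditions for particular procedures, and they leave the limits of the model itself open. There is reason to doubt that those limits are the same as in linear regression. The right-hand side of \eqref{eq:model} must be nonnegative, which ties $\beta_0$ to the distribution of $Z$. Every subject, censored or not, carries information on that distribution.

In this article we find the minimax rate for estimating $\beta_0$ as a function of $(n,m,p,s)$, with no logarithmic gap. The covariates may have any unknown sub-Gaussian distribution, with any nonsingular covariance matrix. It follows that uniformly consistent estimation is possible exactly when
\begin{equation}\label{eq:iff}
\frac n{s\log(ep/s)}\to\infty\qquad\text{and}\qquad\frac m{\log(ep)}\to\infty.
\end{equation}
The size of the true model thus determines how many subjects are needed, but not how many events. There may be far fewer events than nonzero coefficients, which is impossible in the Cox model. If the range of $Z$ is known, the second condition in \eqref{eq:iff} suffices, and the estimator solves a convex program.

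That physical constraints can regularize is not a new idea. It appears in nonnegative least squares (Meinshausen 2013; Slawski and Hein 2013) and Poisson inverse problems (Jiang, Raskutti, and Willett 2015), and Lu, Goeman, and Putter (2023) imposed nonnegativity when fitting additive hazards. If $Z$ ranges over a box, nonnegativity simply bounds a weighted $L_1$-norm of $\beta_0$. For dependent covariates it need not give a useful $L_1$ bound, as the truncated normal design used in the simulations of Lin and Lv (2013) shows. We prove that the set of admissible coefficients nevertheless has no larger metric entropy than an $L_1$-ball, up to constants, for \emph{every} sub-Gaussian design. This remains true at coarse scales when nonnegativity can only be checked on a sample.

The proof rests on a new inequality. Talagrand (1987) showed that a sub-Gaussian process is dominated by a Gaussian one, and van Handel (2025) strengthened this to convex order. We establish the reverse comparison for sums of logarithmically many copies. The closest earlier results concern \emph{log-concave} vectors. Following Eldan and Lehec (2014), a lower comparison for gauges was proved by Bizeul and Klartag (2025); see Bizeul (2026) for its sharp form. Brazitikos (2026) proved the log-concave counterpart of our Theorem~\ref{thm:comp} and deduced covering estimates of the type in our Lemma~\ref{lem:size}, building on Paouris and Pathak (2026). Those arguments use third-moment or Poincar\'e bounds that sub-Gaussian vectors, such as discrete ones, need not satisfy. For sub-Gaussian orthonormal systems, Bourgain and Lewko (2017) and Pisier (2017) showed that an $L_1$ bound can fail but holds for tensor powers of uniformly bounded systems. We know of no earlier version of Theorem~\ref{thm:comp} for general sub-Gaussian vectors.

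Section~\ref{sec:method} defines the estimators, and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses their limitations. All proofs are in the Appendix.

\section{Estimation Methodology}\label{sec:method}

\subsection{Pseudoscore Loss}
We observe $n$ independent and identically distributed subjects on the interval $[0,\tau]$. Subject $i$ has a time-independent covariate vector $Z_i\in\R^p$, an at-risk indicator $Y_i(t)$, and a counting process $N_i(t)$ that jumps at an observed failure. Failure and censoring times are conditionally independent given the covariates. The conditional hazard is \eqref{eq:model}, so that
\[
M_i(t)=N_i(t)-\int_0^tY_i(u)\lambda(u\mid Z_i)\,du
\]
is a martingale. We drop the index for a generic subject. Let $\cZ$ be the support of $Z$. Since \eqref{eq:model} is a hazard,
\begin{equation}\label{eq:pos}
\lambda_0(t)+\beta_0^\top z\ge0\qquad\text{for all }z\in\cZ\text{ and almost all }t\in[0,\tau].
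\end{equation}
This is part of the model and not an additional assumption.

Let $\bar Z(t)$ be the mean covariate of the subjects at risk at time $t$, and write $v^{\otimes2}=vv^\top$. The pseudoscore of Lin and Ying (1994) is $U(\beta)=b-V\beta$, where
\[
b=\frac1n\sum_{i=1}^n\int_0^\tau\{Z_i-\bar Z(t)\}\,dN_i(t),\qquad
V=\frac1n\sum_{i=1}^n\int_0^\tau Y_i(t)\{Z_i-\bar Z(t)\}^{\otimes2}\,dt.
\]
Like Lin and Lv (2013), we use the loss $L(\beta)=\beta^\top V\beta/2-b^\top\beta$. We replace their penalty by a constraint derived from \eqref{eq:pos}.

\subsection{Constrained Estimation}
Let $\omega_i=\int_0^\tau Y_i(t)\,dt$ be the time at risk of subject $i$, and let $\widehat m=\sum_iN_i(\tau)$ be the number of events. For a set $\cZ'\subset\R^p$, define
\[
\widehat\cB(\cZ')=\biggl\{\beta\in\R^p\colon\sum_{i=1}^n\omega_i\Bigl(\beta^\top Z_i-\inf_{z\in\cZ'}\beta^\top z\Bigr)\le2\widehat m\biggr\}.
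\]
The sum is the number of events that $\beta$ predicts under the lowest baseline that keeps all hazards on $\cZ'$ nonnegative. We exclude $\beta$ when even this number is more than twice the observed count. The set is closed and convex. If $\cZ$, or just its convex hull, is known, we use
\[
\widehat\beta^{\rm con}\in\argmin_{\beta\in\widehat\cB(\cZ)}L(\beta).
\]

If $\cZ$ is unknown, we substitute the observed covariates. The resulting set is small only at coarse scales, so we discretize it before minimizing. Call a set \emph{$\ve$-separated} if its distinct points are at distance at least $\ve$. Given a sparsity bound $s\le p$, let
\[
d=s\log(ep/s).
\]

\begin{alg}\mbox{}
\begin{compactenum}
\item Split the sample into two halves of size $n_1=\lfloor n/2\rfloor$. From the first half, compute the number of events $\widehat m_1$, the sample covariance matrix $\widehat\Sigma$ with divisor $n_1$, and the set $\widehat\cB_s$ of $s$-sparse vectors in $\widehat\cB(\{Z_1,\ldots,Z_{n_1}\})$. Measure distances by $\|\beta\|_*=(n_1\tau/\widehat m_1)(\beta^\top\widehat\Sigma\beta)^{1/2}$.
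\item Let $\widehat\ve$ be the least $\ve\in\{2^j\widehat m_1^{-1/2}\colon j=0,1,\ldots\}$ such that every $\ve$-separated subset of $\widehat\cB_s$ has at most $\exp(\widehat m_1\ve^2)$ points.
\item If $\widehat\ve^{\,2}<d/\widehat m_1$, let $\cN$ be a maximal $\widehat\ve$-separated subset of $\widehat\cB_s$. Otherwise let $\cN$ be the set of all $s$-sparse vectors.
\item Let $\widehat\beta^{\rm net}$ minimize over $\cN$ the loss $L$ computed from the second half.
\end{compactenum}
\end{alg}

Either estimator is set to zero if it is undefined. The only input of the net estimator is $s$, and $s=p$ is allowed. Step 2 is an empirical form of the usual entropy equation (Yang and Barron 1999). Covering the hypotheses that are compatible with a large auxiliary sample is a device from semisupervised learning (Balcan and Blum 2010).

\section{Theoretical Properties}\label{sec:theory}

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $B_2$ for the Euclidean unit ball, and $G$ for a standard Gaussian vector in $\R^p$. A random vector $X$ is \emph{isotropic} if it has mean zero and covariance $I$. It is \emph{$K$-sub-Gaussian} if $E\exp(v^\top X)\le\exp(K^2|v|^2/2)$ for all $v$. For $\cA\subset\R^p$, let $w(\cA)=E\sup_{u\in\cA}u^\top G$, and let $\Pack(\cA,\ve)$ be the largest size of an $\ve$-separated subset in the Euclidean norm. Finally, put
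\[
e(t)=E\{Z\mid Y(t)=1\},\qquad D=E\int_0^\tau Y(t)\{Z-e(t)\}^{\otimes2}\,dt,\qquad\rho=EN(\tau).
\]

\begin{con}\label{con:z}
The vector $Z$ has mean $\mu$ and a nonsingular covariance matrix $\Sigma$, and $\Sigma^{-1/2}(Z-\mu)$ is $K$-sub-Gaussian.
\end{con}

\begin{con}\label{con:y}
(i) $\lambda_0$ is integrable on $[0,\tau]$. (ii) $P\{Y(\tau)=1\}\ge\kappa$. (iii) $D\succeq\kappa\tau\Sigma$.
\end{con}

The constants $K\ge1$ and $\kappa\in(0,1)$ are fixed. Condition~\ref{con:z} covers invertible linear images of vectors with independent standardized sub-Gaussian entries, normal laws truncated to sets of probability bounded away from zero, and mixtures of these with weights bounded away from zero. It requires no independence, symmetry, density, or bound on the eigenvalues of $\Sigma$. It is stronger than the coordinatewise tail condition of Lin and Lv (2013), and we explain below why the latter is not enough. Condition~\ref{con:y} is imposed on the same population matrix $D$ as in their work. Parts (ii) and (iii) both hold if $P\{Y(\tau)=1\mid Z\}\ge\kappa$. No smoothness of $\lambda_0$ is needed, and censoring may depend on $Z$.

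\subsection{Size of the Parameter Space}
Our first result does not involve survival data.

\begin{thm}[Reverse sub-Gaussian comparison]\label{thm:comp}
Let $X_1,X_2,\ldots$ be independent copies of an isotropic $K$-sub-Gaussian vector $X$ in $\R^p$. There are constants $c,C>0$, depending only on $K$, such that for every $k\ge1$ and every convex $1$-Lipschitz function $f$,
\[
Ef\biggl(\frac{X_1+\cdots+X_k}{\sqrt k}\biggr)\ge Ef(cG)-C\sqrt p\,e^{-ck}.
\]
\end{thm}

Apply the theorem to the support function of a bounded set $\cA\ni0$. This function is subadditive, and its Lipschitz constant is at most $\sqrt{2\pi}\,w(\cA)$. Taking $k$ to be a large multiple of $\log(ep)$ gives the first inequality in
\begin{equation}\label{eq:two}
\frac{c\,w(\cA)}{\sqrt{\log(ep)}}\le E\sup_{u\in\cA}u^\top X\le C\,w(\cA).
\end{equation}
The second is Talagrand's theorem. The first is sharp when $X$ has independent sign entries and $\cA$ is the $L_1$-ball. The same example shows that the order $\log p$ of the number of copies cannot be reduced.

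For $0<q\le\infty$, define
\[
\cB_q=\{u\in\R^p\colon P(1+u^\top X<0)\le e^{-q}\}.
\]
After rescaling, $\cB_\infty$ consists of the coefficients that satisfy \eqref{eq:pos}. A coefficient that satisfies it on a sample lies in $\cB_q$ with $q$ of order $\log(n/d)$.

\begin{lem}[Size of the admissible set]\label{lem:size}
Let $X$ be isotropic and $K$-sub-Gaussian. For a constant $C$ depending only on $K$, the following hold:
\begin{compactenum}[(a)]
\item If $q\ge C$, then $\cB_q\subset CB_2$.
\item If $u_0\in\cB_\infty$ and $r>0$, then $w\{(\cB_\infty-u_0)\cap rB_2\}\le C\sqrt{\log(e+pr^2)}$.
\item If $q\ge C$, $\ve>0$, and $\ve\ge C/\sqrt q$, then $\log\Pack(\cB_q,\ve)\le C\ve^{-2}\log(e+p\ve^2)$.
\end{compactenum}
\end{lem}

For $p^{-1/2}\le\ve\le1$, the bound in part (c) is the order of the entropy of the $L_1$-ball (Sch\"utt 1984). For independent signs, part (c) can be deduced from the tail estimates of Montgomery-Smith (1990). The lemma shows that no sub-Gaussian design has a larger admissible set in this sense. The restriction on $\ve$ is necessary, because $\cB_q$ contains a Euclidean ball of radius $c/\sqrt q$.

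\subsection{Minimax Rate}
We measure accuracy by the relative squared error
\[
\cE(\widehat\beta)=\frac{\tau^2}{\rho^2}(\widehat\beta-\beta_0)^\top\Sigma(\widehat\beta-\beta_0).
\]
This is the variance across subjects of the error in cumulative excess risk, divided by the squared event probability. It is free of the units of time and of the covariates. We show in Lemma~\ref{lem:pos} that $\cE(0)$ is bounded, so the task is to make $\cE$ tend to zero.

For $1\le s\le p$ and $1\le m\le n/3$, let $\cP(n,m,p,s)$ be the class of laws that satisfy \eqref{eq:model} and Conditions \ref{con:z} and \ref{con:y}, have at most $s$ nonzero coefficients, and have $n\rho\ge m$ expected events. Define
\[
\ell=\log\Bigl(e+\frac p{\sqrt m}\Bigr),\qquad
\psi=\min\biggl\{1,\ \frac dm,\ \sqrt{\frac\ell m}+\frac1{\log(e+n/d)}\biggr\}.
\]
The following is our main result.

\begin{thm}[Minimax rate]\label{thm:main}\mbox{}
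\begin{compactenum}[(a)]
\item (Upper bound) For every $\alpha\in(0,1)$, there are $c_0,C>0$, depending only on $(K,\kappa,\alpha)$, with the following property. Let $\widehat\beta=\widehat\beta^{\rm net}$ if $\psi\le c_0$, and $\widehat\beta=0$ otherwise. Then
\[
\inf_{P\in\cP(n,m,p,s)}P\{\cE(\widehat\beta)\le C\psi\}\ge1-\alpha.
\]
\item (Lower bound) If $K\ge2$ and $\kappa\le1/5$, then for an absolute constant $c>0$ every estimator $\widehat\beta$ satisfies
\[
\sup_{P\in\cP(n,m,p,s)}P\{\cE(\widehat\beta)\ge c\psi\}\ge1/4.
\]
\end{compactenum}
\end{thm}

Since $d\ge\log(ep)$ and $\max\{1,\log p-\frac12\log m\}\le\ell\le\log(e+p)$, we have $\psi\to0$ if and only if \eqref{eq:iff} holds. When events are common, so that $m\asymp n$, the rate reduces to $\min(1,d/n)$ and the analogy with linear regression is exact. When events are rare, the familiar rate $d/m$ can diverge while $\psi\to0$. For example, with $s=\lceil\sqrt p\,\rceil$ and $n=\lceil p^{2/3}\rceil$, a study with $m=\log^3p$ events has $\psi\asymp1/\log p$. For the Cox model, the argument for part (b) gives a lower bound of order $\min(1,d/m)$ whatever the value of $n$; see the end of Section~\ref{sec:pfmain}.

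The two terms that replace $d/m$ have separate origins. The term $\sqrt{\ell/m}$ is the cost of locating $\beta_0$ within the admissible set, and it depends on the number of events. The term $1/\log(e+n/d)$ is the cost of learning that set, and it depends on the number of subjects. The least favorable design for the latter is a normal law truncated in the direction of $\beta_0$, a two-sided version of the simulation design of Lin and Lv (2013).

Theorem~\ref{thm:main} also bears on variable selection. Suppose that $\Sigma\succeq cI$ and that the nonzero coefficients have magnitude at least $b_*=c\rho/(\tau\sqrt s)$, as is possible under truncated normal designs. Threshold $\widehat\beta$ at $b_*/2$. Each selection error contributes at least $b_*^2/4$ to $|\widehat\beta-\beta_0|^2$, so there are $O_p(s\psi)$ errors. Under \eqref{eq:iff}, all but a vanishing fraction of the active set is recovered, even if $m\ll s$.

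Condition~\ref{con:z} cannot be replaced by coordinatewise bounds. Let $Z$ be a uniformly chosen row of a normalized Hadamard matrix of order $p+1$, with the constant column removed. Then $Z$ is isotropic with entries $\pm1$, and every function of $Z$ is affine. Model \eqref{eq:model} then describes $p+1$ groups with unrelated hazard levels, and most groups have no event when $m=o(p)$.

\subsection{Known Covariate Range}
When $\cZ$ is known, the admissible set need not be learned. Let
\[
\psi_0=\min\{1,\ p/m,\ \sqrt{\ell/m}\}.
\]

\begin{thm}[Estimation without sparsity]\label{thm:known}\mbox{}
\begin{compactenum}[(a)]
\item (Upper bound) For every $\alpha\in(0,1)$, there are $c_0,C>0$, depending only on $(K,\kappa,\alpha)$, such that $\psi_0\le c_0$ implies
\[
\inf_{P\in\cP(n,m,p,p)}P\{\cE(\widehat\beta^{\rm con})\le C\psi_0\}\ge1-\alpha.
\]
\item (Lower bound for each design) Let $\kappa\le1/5$. Fix any centered covariate law that satisfies Condition~\ref{con:z}, $\max_j|Z_j|\le B$, and $B^{-2}I\preceq\Sigma\preceq B^2I$. For every estimator, some member of $\cP(n,m,p,p)$ with this covariate law has $P\{\cE(\widehat\beta)\ge c\psi_0\}\ge1/4$, where $c>0$ depends only on $B$.
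\end{compactenum}
\end{thm}

Thus $\widehat\beta^{\rm con}$ is consistent whenever $\log(ep)=o(m)$, with no condition on sparsity, signal strength, or correlation. Moreover, all bounded, well-conditioned sub-Gaussian designs have the same minimax rate, whatever the dependence among the covariates.

\section{Discussion}\label{sec:disc}

We have determined how many subjects and how many events sparse additive hazards regression requires under sub-Gaussian designs. The answer differs from that for linear or Cox regression because the nonnegativity of hazards removes most of the parameter space. One can also read this as a caution. Lemma~\ref{lem:size} shows that a correctly specified additive model is a strong assumption in high dimensions, and our gains rely on that assumption. The term $1/\log(e+n/d)$ decreases slowly, although Theorem~\ref{thm:main} shows that it cannot be improved.

Several questions remain. The net estimator involves a combinatorial search, and we do not know whether its rate is attainable in polynomial time when $\cZ$ is unknown. We have treated only time-independent covariates, and we have not studied numerical performance. Finally, Theorem~\ref{thm:comp} and Lemma~\ref{lem:size} apply to any model in which a linear predictor must be nonnegative, such as linear probability models and Poisson regression with the identity link.

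\appendix
\numberwithin{equation}{section}
\numberwithin{lem}{section}
\section{Proofs}

Constants $c,C>0$ may change from line to line. They depend only on $K$ and $\kappa$, and also on $\alpha$ in the proofs of the upper bounds of Theorems \ref{thm:main} and \ref{thm:known}. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\Pn$ for the empirical measure and $w_*(\cA)=E\sup_{u\in\cA}|u^\top G|$. Note that $\sup_{u\in\cA}|u|\le Cw_*(\cA)$, and that $w_*(\cA)\le2w(\cA)$ if $0\in\cA$.

\subsection{Standard Tools}
We use the following known facts; see Vershynin (2018, Chapters 2 and 7--9). The set $\cA$ is bounded and nonrandom.
\begin{compactenum}[(F1)]
\item If $E\exp(v^\top\xi)\le\chi\exp(C|v|^2)$ for all $v$, then $\xi-E\xi$ and $\epsilon\xi$ are $C'\sqrt{\log(e\chi)}$-sub-Gaussian, where $\epsilon$ is an independent random sign.
\item If $\xi$ is $\sigma$-sub-Gaussian, then $E\sup_{u\in\cA}|u^\top\xi|^2\le C\sigma^2w_*(\cA)^2$ (Talagrand 1987).
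\item If $\xi_1,\ldots,\xi_k$ are independent, isotropic, and $C$-sub-Gaussian, then
\[
E\sup_{u\in\cA}\biggl|\Bigl\{\sum_i(u^\top\xi_i)^2\Bigr\}^{1/2}-\sqrt k\,|u|\biggr|\le C'w_*(\cA)
\]
(Liaw et al.\ 2017).
\item If $\cA$ is $\ve$-separated, then $w(\cA)\ge c\ve\sqrt{\log|\cA|}$ (Sudakov's inequality). If $\cA\subset B_2$ lies in a union of $J$ subspaces of dimension at most $k$, then $w_*(\cA)\le C\sqrt{k+\log J}$.
\item For a class of sets of VC dimension $v$, $E\sup_F|(\Pn-P)(F)|\le C\sqrt{v/n}$.
\end{compactenum}
We also use an elementary inequality. If $r^2=A\sqrt{\ell/m}$ with $A\ge1$, then $e+pr^2\le A\sqrt\ell\,e^\ell$, and hence
\begin{equation}\label{eq:fix}
\log(e+pr^2)\le(2+\log A)\ell=\frac{2+\log A}{A^2}\,mr^4.
\end{equation}

\subsection{A Gaussian Coupling}
The next lemma is the main step toward Theorem~\ref{thm:comp}. Its proof uses the stochastic localization process of Eldan (2013) in its filtering form. We reveal $X$ through noise in blocks of geometrically growing dimension. A fixed fraction of the directions in each block retains its variance, and the earlier blocks are too small to interfere with all of them.

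\begin{lem}[Coupling with a bounded kernel]\label{lem:couple}
Let $X$ be isotropic and $K$-sub-Gaussian. There are $a,C_0>0$, depending only on $K$, and a joint law of $X$, a standard Gaussian vector $G$, and a random $p\times p$ matrix $H$ such that
\begin{equation}\label{eq:kernel}
\|H\|\le C_0,\qquad E\{X\phi(G)\}=E\{H\nabla\phi(G)\}
\end{equation}
for every smooth bounded $\phi\colon\R^p\to\R$ with bounded derivatives, and $E(H+H^\top)/2\succeq2aI$.
\end{lem}

\begin{proof}
Set
\[
\delta^2=\frac1{24K^2},\quad\Lambda=8K^2,\quad\gamma=\lceil64K^2\rceil,\quad C_0=\delta\Lambda,\quad a=\frac\delta{512\Lambda K^2\gamma}.
\]
Fix a positive semidefinite matrix $S$. In Steps 1--4 we construct a triple that satisfies \eqref{eq:kernel} and
\begin{equation}\label{eq:trS}
E\tr(SH)\ge4a\tr S.
\end{equation}

\emph{Step 1: Sequential observation.} Let $S$ have eigenvalues $\sigma_1\ge\cdots\ge\sigma_p$ and orthonormal eigenvectors $v_1,\ldots,v_p$. For $0\le j\le J=\lfloor\log_\gamma p\rfloor$, let $P_j$ be the orthogonal projection onto the span of $\{v_i\colon\gamma^{j-1}<i\le\gamma^j\}$. Then $\tr P_j\ge\gamma^j/2$ and $\sum_{i\le j}\tr P_i=\gamma^j$. Put $P(t)=P_j$ for $t\in[j,j+1)$.

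Let $\mathsf B$ and $W'$ be standard Brownian motions in $\R^p$, and let $G_0\sim N(0,I-\sum_jP_j)$. Take $X,\mathsf B,W',G_0$ independent. On $[0,J+1]$, observe
\[
dO_t=\delta P(t)X\,dt+d\mathsf B_t,\qquad O_0=0.
\]
Let $\cF_t$ be generated by $G_0$ and the paths of $O$ and $W'$ up to time $t$. Let $\nu$ be the law of $X$, and let $\nu_t$ be its conditional law given $\cF_t$, with mean $x_t$ and covariance $A_t$. By the filtering equations (Liptser and Shiryaev 2001, Chapter 8), $W_t=O_t-\delta\int_0^tP(u)x_u\,du$ is an $\cF_t$-Brownian motion independent of $W'$, and
\begin{equation}\label{eq:filter}
dx_t=\delta A_tP(t)\,dW_t,\qquad x_0=0.
\end{equation}
By the formula of Duncan (1970), for $t\le j+1$,
\[
E\KL(\nu_t\|\nu)=\frac{\delta^2}2\int_0^tE\tr\{P(u)A_u\}\,du\le\frac{\delta^2\gamma^j}2.
\]

We apply the inequality $\int g\,d\nu_t\le\KL(\nu_t\|\nu)+\log\int e^g\,d\nu$ twice. Linear functions $g$ give $|x_t|^2\le2K^2\KL(\nu_t\|\nu)$, so
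\begin{equation}\label{eq:mean}
E|x_t|^2\le K^2\delta^2\gamma^j.
\end{equation}
For an orthogonal projection $Q$ of rank $r$ and an independent standard Gaussian vector $G'$,
\[
E\exp\{|QX|^2/(4K^2)\}=E\exp\{G'^\top QX/(\sqrt2K)\}\le E\exp(|QG'|^2/4)=2^{r/2}.
\]
Hence every $\cF_t$-measurable orthogonal projection $Q_t$, of rank $r_t$, satisfies
\begin{equation}\label{eq:proj}
E\tr(Q_tA_t)\le E\int|Q_tx|^2\,\nu_t(dx)\le2K^2\delta^2\gamma^j+2K^2Er_t.
\end{equation}

\emph{Step 2: Counting directions.} Let $t\in[j,j+1)$, and take $Q_t$ to be the spectral projection of $P_jA_tP_j$ for the eigenvalues that are at least $1/2$. Isotropy, \eqref{eq:mean}, and \eqref{eq:proj} give
\[
\tr P_j=E|P_jx_t|^2+E\tr(P_jA_t)\le3K^2\delta^2\gamma^j+\tfrac12\tr P_j+2K^2Er_t.
\]
Since $3K^2\delta^2=1/8$, we obtain $Er_t\ge\gamma^j/(16K^2)$. Let $r_t'$ be the number of singular values of $A_tP_j$ that exceed $\Lambda$. By \eqref{eq:filter}, the It\^o isometry, and \eqref{eq:mean},
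\[
\int_j^{j+1}Er_t'\,dt\le\frac1{\Lambda^2}\int_j^{j+1}E\|A_tP_j\|_F^2\,dt\le\frac{K^2\gamma^j}{\Lambda^2}=\frac{\gamma^j}{64K^2}.
\]

\emph{Step 3: The matrix $H$.} We define $\cF_{j+1}$-measurable matrices $H_j=H_jP_j$ recursively. Let $\mathcal V_j$ be the sum of the ranges of $H_0,\ldots,H_{j-1}$, with $\mathcal V_0=\{0\}$. Then $\dim\mathcal V_j\le\gamma^{j-1}\le\gamma^j/(64K^2)$. For $t\in[j,j+1)$, let $\mathcal L_t$ be the space of vectors $u$ such that
\begin{compactenum}[(i)]
\item $u$ lies in the range of $Q_t$;
\item $u$ is orthogonal to the right singular vectors of $A_tP_j$ with singular values above $\Lambda$;
\item $A_tu$ is orthogonal to $\mathcal V_j$.
\end{compactenum}
The orthogonal projection $\Pi_t$ onto $\mathcal L_t$ is a Borel function of $(A_t,H_0,\ldots,H_{j-1})$, so it is progressively measurable. We have $\dim\mathcal L_t\ge r_t-r_t'-\dim\mathcal V_j$, and Step 2 gives
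\begin{equation}\label{eq:dim}
\int_j^{j+1}E\dim\mathcal L_t\,dt\ge\frac{\gamma^j}{32K^2}.
\end{equation}
By (i) and (ii), $\|A_t\Pi_t\|\le\Lambda$ and $\|P_jA_t\Pi_t\|_F^2\ge\dim\mathcal L_t/4$. Define
\[
h_t=\frac\delta\Lambda A_t\Pi_tA_tP_j,\qquad H_j=\int_j^{j+1}h_t\,dt,\qquad H=\sum_{j=0}^JH_j.
\]
Then $\|H_j\|\le\delta\Lambda=C_0$. By (iii), the ranges of the $H_j$ are mutually orthogonal. Therefore $|Hu|^2=\sum_j|H_jP_ju|^2\le C_0^2|u|^2$, that is, $\|H\|\le C_0$.

Since $S$ commutes with $P_j$ and $P_jSP_j\succeq\sigma_{\gamma^j}P_j$,
\[
\tr(Sh_t)=\frac\delta\Lambda\tr(SP_jA_t\Pi_tA_tP_j)\ge\frac\delta{4\Lambda}\,\sigma_{\gamma^j}\dim\mathcal L_t.
\]
Grouping the indices $i\in[\gamma^j,\gamma^{j+1})$ shows that $\tr S\le\sum_{j=0}^J\gamma^{j+1}\sigma_{\gamma^j}$. Together with \eqref{eq:dim}, these two bounds yield \eqref{eq:trS}.

\emph{Step 4: The vector $G$.} Let $R_t=\Lambda^{-1}P(t)A_t\Pi_t$, so that $R_tR_t^\top\preceq P(t)$. Starting from $G_0$, define
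\[
dG_t=R_t\,dW_t+\{P(t)-R_tR_t^\top\}^{1/2}\,dW_t'.
\]
The quadratic variation is $P(t)\,dt$, which is deterministic. By L\'evy's theorem, the increments of this process are Gaussian and independent of the past. In particular, $G=G_{J+1}$ is standard Gaussian. By It\^o's formula, the martingale $\phi_t=E\{\phi(G)\mid\cF_t\}$ satisfies $d\phi_t=E\{\nabla\phi(G)\mid\cF_t\}^\top dG_t$. The covariation of $x_t$ and $G_t$ has density $\delta A_tP(t)R_t^\top=h_t$. Hence
\[
E\{X\phi(G)\}=E(x_{J+1}\phi_{J+1})=E\int_0^{J+1}h_t\,E\{\nabla\phi(G)\mid\cF_t\}\,dt=E\{H\nabla\phi(G)\}.
\]

\emph{Step 5: Removing $S$.} Let $\mathcal H$ be the set of matrices $E(H+H^\top)/2$ over all triples that satisfy \eqref{eq:kernel} and have the given marginal laws of $X$ and $G$. It is convex, since triples can be mixed. Suppose that it misses the open convex set of symmetric matrices $A\succ2aI$. By separation, there is a symmetric $S\ne0$ with $\tr(SA_1)\le\tr(SA)$ for all $A_1\in\mathcal H$ and all $A\succ2aI$. The right side is bounded below only if $S\succeq0$, and its infimum is then $2a\tr S$. This contradicts \eqref{eq:trS}.
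\end{proof}

\subsection{Consequences of Nonnegativity}
In the next two lemmas and in the proofs of the upper bounds, we assume Conditions \ref{con:z} and \ref{con:y}. We replace $t$, $Z$, and $\beta$ by $t/\tau$, $\Sigma^{-1/2}(Z-\mu)$, and $\tau\Sigma^{1/2}\beta$. Thus $\tau=1$, $Z$ is isotropic, and $\cE(\beta)=|\beta-\beta_0|^2/\rho^2$. The sets $\cB_q$ are defined with $X=Z$. The estimators transform accordingly, with the $s$-sparse vectors becoming a union $\cS$ of $\binom ps\le e^d$ subspaces of dimension $s$. Since $\psi$ and $\psi_0$ are nonincreasing in $m$, we may take $m=n\rho\le n$.

\begin{lem}[Scale of the coefficients]\label{lem:pos}\mbox{}
\begin{compactenum}[(a)]
\item Every affine function $g(z)=h+\beta^\top z$ satisfies $|h|+|\beta|\le CE\{\omega|g(Z)|\}$.
\item We have $\lambda(t\mid Z)=\lambda_*(t)+h_0+\beta_0^\top Z$, where $\lambda_*\ge0$, $h_0\ge0$, $h_0+\beta_0^\top z\ge0$ on $\cZ$, and $\int_0^1\lambda_*(t)\,dt+h_0+|\beta_0|\le C\rho$.
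\item With probability at least $1-C/m$, we have $3m/4\le\widehat m\le3m/2$ and $\beta_0\in\widehat\cB(\cZ)\subset\widehat\cB(\{Z_1,\ldots,Z_n\})$.
\end{compactenum}
\end{lem}

\begin{proof}
(a) We have $E(\omega g^2)\ge\beta^\top D\beta\ge\kappa|\beta|^2$. Since $E\omega\ge\kappa$ and $\omega\le1$, also $\sqrt\kappa\,|h|\le\{E(\omega g^2)\}^{1/2}+|\beta|$. By the Cauchy--Schwarz inequality,
\[
(|h|+|\beta|)^2\le CE(\omega g^2)\le C\{E(\omega|g|)\,E|g|^3\}^{1/2}\le C\{E(\omega|g|)\}^{1/2}(|h|+|\beta|)^{3/2}.
\]

(b) Let $h_0=-\inf_{z\in\cZ}\beta_0^\top z$, $g_0(z)=h_0+\beta_0^\top z$, and $\lambda_*=\lambda_0-h_0$. The sign conditions follow from \eqref{eq:pos} and $EZ=0$. Moreover,
\[
\rho=E\int_0^1Y(t)\lambda(t\mid Z)\,dt\ge\kappa\int_0^1\lambda_*(t)\,dt+E\{\omega g_0(Z)\}.
\]
Now apply part (a) to $g_0$.

(c) The count $\widehat m$ is binomial with mean $m$. The sum $\sum_i\omega_ig_0(Z_i)$ has mean at most $m$ and variance at most $Cn\rho^2\le Cm$. By Chebyshev's inequality, outside an event of probability $C/m$, the bounds on $\widehat m$ hold and this sum is at most $3m/2\le2\widehat m$. The inclusion holds because each $Z_i$ lies in $\cZ$.
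\end{proof}

\subsection{Concentration Inequalities}

\begin{lem}[Uniform bounds for $U(\beta_0)$, $V$, and $\widehat\Sigma$]\label{lem:conc}
For a sample of size $n$, we have $EV\preceq I$. For every bounded nonrandom set $\cA$, with $w_*=w_*(\cA)$,
\begin{gather}
E\sup_{u\in\cA}|u^\top U(\beta_0)|\le C\rho w_*/\sqrt m,\label{eq:U}\\
E\sup_{u\in\cA}\{c|u|-(u^\top Vu)^{1/2}\}_+\le Cw_*/\sqrt n,\label{eq:V}\\
E\sup_{u\in\cA}\bigl|(u^\top\widehat\Sigma u)^{1/2}-|u|\bigr|\le Cw_*/\sqrt n.\label{eq:Sig}
\end{gather}
\end{lem}

\begin{proof}
Write $\|x\|_\cA=\sup_{u\in\cA}|u^\top x|$ and $M_+=\sum_iM_i$. Then
\[
nU(\beta_0)=\sum_iZ_iM_i(1)-\int_0^1e(t)\,dM_+(t)-\int_0^1\{\bar Z(t)-e(t)\}\,dM_+(t)\equiv T_1-T_2-T_3.
\]
To prove \eqref{eq:U}, we show that $E\|T_l\|_\cA\le C\sqrt m\,w_*$ for $l=1,2,3$.

Let $F$ be an event for a generic subject, with $P(F)=\pi>0$ and $E\{P(F\mid Z)^2\}\le\chi^2\pi^2$. The Cauchy--Schwarz inequality gives $E\{\exp(v^\top Z)\mid F\}\le\chi\exp(K^2|v|^2)$. Condition on the indicators $1_{F_i}$ and apply (F1) and (F2). For independent signs $\epsilon_i$, this yields
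\begin{equation}\label{eq:event}
E\Bigl\|\sum_i\epsilon_i1_{F_i}Z_i\Bigr\|_\cA\le C\sqrt{n\pi\log(e\chi)}\,w_*.
\end{equation}
Now $M(1)=N(1)-\Gamma$ with $\Gamma=\int_0^1Y(t)\lambda(t\mid Z)\,dt$. By Lemma~\ref{lem:pos}(b), $0\le\Gamma\le C\rho(1+|v_0^\top Z|)$ for a unit vector $v_0$. For $F=\{N(1)=1\}$, we have $\pi=\rho$ and $P(F\mid Z)=E(\Gamma\mid Z)$, so we can take $\chi=C$. For $F=\{\Gamma>y\}$, we have $\pi=\pi_y\le C\exp(-cy^2/\rho^2)$ and can take $\chi=\pi_y^{-1/2}$. Symmetrization, the identity $\Gamma=\int_0^\infty1\{\Gamma>y\}\,dy$, and \eqref{eq:event} give
\[
E\|T_1\|_\cA\le C\sqrt n\,w_*\biggl\{\sqrt\rho+\int_0^\infty\sqrt{\pi_y\log(e/\pi_y)}\,dy\biggr\}\le C\sqrt n\,w_*(\sqrt\rho+\rho)\le C\sqrt m\,w_*.
\]

Since $|e(t)|\le\kappa^{-1/2}$, the martingale isometry gives $E|T_2|^2\le m/\kappa$. Thus $E\|T_2\|_\cA\le C\sqrt m\,w_*$.

Let $\zeta(t)=\|\bar Z(t)-e(t)\|_\cA$, with $\zeta(t)=0$ when nobody is at risk. This process is predictable. Given the risk set at time $t$, of size $k$, the covariates of its members are independent with mean $e(t)$. Their common law has density at most $1/\kappa$ with respect to the law of $Z$, so they are $C$-sub-Gaussian after centering. As $k$ is binomial with mean at least $n\kappa$, (F2) gives
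\[
E\zeta(t)^2\le Cw_*^2E(k^{-1};k>0)\le Cw_*^2/n.
\]
By predictability, the Cauchy--Schwarz inequality, and Lemma~\ref{lem:pos}(b),
\[
E\|T_3\|_\cA\le2\sum_iE\int_0^1\zeta(t)Y_i(t)\lambda(t\mid Z_i)\,dt
\le C\sqrt n\,w_*\int_0^1\{E\lambda(t\mid Z)^2\}^{1/2}dt\le C\sqrt n\,\rho w_*.
\]
This proves \eqref{eq:U}.

A sum of squares about the mean can only decrease when observations are removed. Hence $D_t=E[Y(t)\{Z-e(t)\}^{\otimes2}]$ and its sample version are nonincreasing in $t$. Also $D_t\preceq I$ and $nV\preceq\sum_iZ_i^{\otimes2}$, which gives $EV\preceq I$. With $t_0=\kappa/2$, we have $\kappa I\preceq D\preceq t_0I+D_{t_0}$. Therefore $\Sigma_0=\operatorname{Cov}\{Z\mid Y(t_0)=1\}$ has its eigenvalues in $[\kappa/2,1/\kappa]$.

Condition on the risk set $\mathcal R$ at $t_0$, of size $k$. Apply (F3) after standardizing by $\Sigma_0$, and use (F2) to replace $e(t_0)$ by $\bar Z(t_0)$. This gives
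\[
E\sup_{u\in\cA}\biggl|\Bigl(\sum_{i\in\mathcal R}[u^\top\{Z_i-\bar Z(t_0)\}]^2\Bigr)^{1/2}-(k\,u^\top\Sigma_0u)^{1/2}\biggr|\le Cw_*.
\]
The sum is at most $nu^\top Vu/t_0$, and $E(\sqrt{n\kappa}-\sqrt k)_+\le E|k-Ek|/\sqrt{Ek}\le1$. Inequality \eqref{eq:V} follows. The same argument applied to the whole sample gives \eqref{eq:Sig}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}
By convolution with a narrow Gaussian kernel, we may assume that $f$ is smooth with bounded derivatives of all positive orders. Take independent copies $(X_i,G_i,H_i)$ of the triple in Lemma~\ref{lem:couple}, and an independent standard Gaussian vector $G'$. Put
\[
\bar X=\frac1{\sqrt k}\sum_{i=1}^kX_i,\quad\bar G=\frac1{\sqrt k}\sum_{i=1}^kG_i,\quad\bar H=\frac1{2k}\sum_{i=1}^k(H_i+H_i^\top),\quad\xi=\frac a2(\bar G+G').
\]
The vector $\xi$ has the law of $aG/\sqrt2$. The map $g\mapsto E\nabla f\{a(g+G')/2\}$ has Jacobian
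\[
\mathcal J(g)=\frac a2E\nabla^2f\{a(g+G')/2\}=E\bigl[\nabla f\{a(g+G')/2\}G'^\top\bigr].
\]
The first expression shows that $\mathcal J(g)$ is symmetric and positive semidefinite. The second and Bessel's inequality show that $\|\mathcal J(g)\|_F\le1$.

Apply \eqref{eq:kernel} to each triple, conditionally on the others. This gives $E\{\bar X^\top\nabla f(\xi)\}=E\tr\{\bar H\mathcal J(\bar G)\}$. By symmetry between $\bar G$ and $G'$,
\[
E\{\xi^\top\nabla f(\xi)\}=aE\{G'^\top\nabla f(\xi)\}=aE\tr\mathcal J(\bar G).
\]
Convexity now yields
\begin{equation}\label{eq:cvx}
Ef(\bar X)-Ef(\xi)\ge E\tr\{(\bar H-aI)\mathcal J(\bar G)\}\ge-E\|(aI-\bar H)_+\|_F\ge-(a+C_0)(Er)^{1/2},
\end{equation}
where $r$ is the number of eigenvalues of $\bar H$ below $a$.

Since $E\bar H\succeq2aI$, the matrix $E\bar H-\bar H$ has at least $r$ eigenvalues above $a$. Moreover, $k(E\bar H-\bar H)$ is a sum of $k$ independent centered symmetric matrices $\Xi_i$ of norm at most $2C_0$. Each satisfies $E\exp(\theta\Xi_i)\preceq\cosh(2C_0\theta)I\preceq\exp(2C_0^2\theta^2)I$. Repeated use of the Golden--Thompson inequality, as in Ahlswede and Winter (2002), gives
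\[
Er\le e^{-\theta ka}E\tr\exp\Bigl(\theta\sum_i\Xi_i\Bigr)\le p\exp(-\theta ka+2kC_0^2\theta^2),\qquad\theta>0.
\]
The choice $\theta=a/(4C_0^2)$ gives $Er\le p\exp\{-ka^2/(8C_0^2)\}$. Substitute this into \eqref{eq:cvx}. Since $Ef(cG)$ is nondecreasing in $c\ge0$, one constant $c$ serves in both places in the theorem. \qed

A separation argument and a trace exponential bound also appear in the log-concave proof of Brazitikos (2026). Here the block construction in Lemma~\ref{lem:couple} takes the place of the Poincar\'e inequality.

\subsection{Proof of Lemma \ref{lem:size}}
Replace $X$ by $-X$, so that $u\in\cB_q$ means $P(u^\top X>1)\le e^{-q}$.

(a) Since $E(u^\top X)^4\le C|u|^4$, H\"older's inequality gives $E(u^\top X)_+=E|u^\top X|/2\ge c|u|$. For $u\in\cB_q$, also $E(u^\top X)_+\le1+|u|e^{-q/2}$. Hence $|u|\le R$ for a constant $R\ge1$ once $q\ge C$.

(b) Let $f$ be the support function of $(\cB_\infty-u_0)\cap rB_2$. It is $r$-Lipschitz, and $f(X)\le1-u_0^\top X$ almost surely. By subadditivity, $Ef(k^{-1/2}\sum_iX_i)\le\sqrt k$. Theorem~\ref{thm:comp} gives $cEf(G)\le\sqrt k+Cr\sqrt p\,e^{-ck}$. Take $k=\lceil c^{-1}\log(e+pr^2)\rceil$.

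(c) We first bound the size of an $\ve$-separated set $\cA\subset\cB_q$ of diameter at most $4\ve$. We may assume that $|\cA|\ge2$, so $\ve\le2R$. Fix $u_0\in\cA$ and define
\[
g_u(X)=(u-u_0)^\top X-(1-u_0^\top X)_+,\qquad u\in\cA.
\]
Then $g_u(X)\le(u-u_0)^\top X$, and $g_u(X)\le0$ whenever $u^\top X\le1$. With $\theta=\sqrt{q/32}/(K\ve)$, the Cauchy--Schwarz inequality gives
\[
E\exp\{\theta g_u(X)\}\le1+e^{-q/2}\exp(16K^2\theta^2\ve^2)=2.
\]
Since $E(1-u_0^\top X)_+\le1+R$, it follows that
\[
E\max_{u\in\cA}\sum_{i=1}^k(u-u_0)^\top X_i\le k(1+R)+\frac{\log|\cA|+k\log2}\theta.
\]
Take $k=\lceil c^{-1}\log(e+p\ve^2)\rceil$. By Theorem~\ref{thm:comp} and Sudakov's inequality, the left side is at least $\sqrt k\,(c\ve\sqrt{\log|\cA|}-C)$. Put $y=(k^{-1}\log|\cA|)^{1/2}$ and divide by $k\ve$. Using $q^{-1/2}\le1\le2R/\ve$, we obtain
\begin{equation}\label{eq:y}
y\le C_1\Bigl(\frac1\ve+\frac{y^2}{\sqrt q}\Bigr)
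\end{equation}
for a constant $C_1\ge R$.

Suppose that $\ve\sqrt q>16C_1^2$. Then \eqref{eq:y} fails for every $y\in[2C_1/\ve,4C_1/\ve]$. In other words, $\log|\cA|\notin[z,4z]$, where $z=4C_1^2k/\ve^2\ge1$. If $\log|\cA|>4z$, then a subset of size $\lceil e^z\rceil$ would contradict this conclusion. Hence $\log|\cA|<z\le C\ve^{-2}\log(e+p\ve^2)$.

The balls of radius $2\ve$ around a maximal $2\ve$-separated subset cover $\cB_q$. Therefore
\[
\log\Pack(\cB_q,\ve)\le\log\Pack(\cB_q,2\ve)+C\ve^{-2}\log(e+p\ve^2).
\]
Iterate until the scale exceeds $2R$, and use $\sum_{j\ge0}4^{-j}\log(e+4^jp\ve^2)\le C\log(e+p\ve^2)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

\emph{Upper bound.} If $\psi>c_0$, Lemma~\ref{lem:pos}(b) gives $\cE(0)\le C\le C\psi/c_0$. Suppose that $\psi\le c_0$. By taking $c_0$ small, we can make both $m$ and $n/d$ exceed any given constant. We now write $n$, $m$, and $\widehat m$ for the half-sample quantities, which changes $\psi$ by at most a constant factor. Let $\cS_1$ be the set of unit vectors in $\cS-\cS$. By (F4), $w_*(\cS_1)\le C\sqrt d$.

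Consider the first half of the sample. With $\eta=C\sqrt{d/n}$, the following hold with probability at least $1-\alpha/2$:
\begin{compactenum}[(i)]
\item $\beta_0\in\widehat\cB_s$ and $3m/4\le\widehat m\le3m/2$;
\item $|(v^\top\widehat\Sigma v)^{1/2}-1|\le\eta$ for all $v\in\cS_1$;
\item for all $g(z)=h+\beta^\top z$ with $\beta\in\cS$,
\[
|(\Pn-P)(\omega g)|\le\eta(|h|+|\beta|),\qquad|(\Pn-P)(g<0)|\le\eta.
\]
\end{compactenum}
Statement (i) is Lemma~\ref{lem:pos}(c). The others follow by Markov's inequality from \eqref{eq:Sig}, from (F1) and (F2) applied to $\omega Z$, and from (F5). For the last, the sets $\{g<0\}$ form a union of at most $e^d$ classes of VC dimension at most $s+1$. By Sauer's lemma, the union has VC dimension at most $Cd$.

Work on this event. For $\beta\in\widehat\cB_s$, let $h=-\min_i\beta^\top Z_i$ and $g(z)=h+\beta^\top z$. Then $g$ is nonnegative on the sample, so $P(g<0)\le\eta$. Also $\Pn(\omega g)\le2\widehat m/n\le3\rho$. Hence
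\[
P(\omega|g|)\le P(\omega g)+2Pg_-\le3\rho+(\eta+2\sqrt\eta)(|h|+|\beta|).
\]
As $\eta$ is small, Lemma~\ref{lem:pos}(a) gives $|h|\le C_2\rho$, with $C_2\ge1$. We conclude that
\[
\widehat\cB_s\subset C_2\rho\,\cB_q,\qquad q=\log(1/\eta)\ge c\log(e+n/d).
\]
By (i) and (ii), $\|\cdot\|_*$ is within a factor of 2 of $|\cdot|/\rho$ on $\cS-\cS$. By Lemma~\ref{lem:size}(c), if $\ve^2\ge C/q$, an $\ve$-separated subset of $\widehat\cB_s$ has log-cardinality at most $C\ve^{-2}\log(e+p\ve^2)$. By \eqref{eq:fix}, this is at most $\widehat m\ve^2$ if also $\ve^2\ge C\sqrt{\ell/m}$. Thus $\widehat\ve^{\,2}\le C(\sqrt{\ell/m}+1/q)$, and
\[
\bar\ve^{\,2}\equiv\min(\widehat\ve^{\,2},d/\widehat m)\le C\psi.
\]

Now condition on the first half, so that $\cN$ is fixed. Let
\[
\cA=\{(\beta-\beta_0)/|\beta-\beta_0|\colon\beta\in\cN,\ \beta\ne\beta_0\}\subset\cS_1.
\]
If $\cN$ is the net, then $w_*(\cA)^2\le C\log(2|\cN|)\le Cm\widehat\ve^{\,2}$, and by maximality some $\beta^*\in\cN$ satisfies $|\beta^*-\beta_0|\le2\rho\widehat\ve$. If $\cN=\cS$, take $\beta^*=\beta_0$. In both cases,
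\[
w_*(\cA)\le C\min(\sqrt d,\sqrt m\,\bar\ve),\qquad|\beta^*-\beta_0|\le2\rho\bar\ve.
\]
Apply Lemma~\ref{lem:conc} and Markov's inequality to the second half. Since $d/n$ is small, with probability at least $1-\alpha/2$,
\[
\sup_{v\in\cA}|v^\top U(\beta_0)|\le C\rho\bar\ve,\qquad\inf_{v\in\cA}v^\top Vv\ge c,\qquad(\beta^*-\beta_0)^\top V(\beta^*-\beta_0)\le C\rho^2\bar\ve^{\,2}.
\]
The identity
\begin{equation}\label{eq:basic}
L(\beta)-L(\beta_0)=\tfrac12(\beta-\beta_0)^\top V(\beta-\beta_0)-(\beta-\beta_0)^\top U(\beta_0)
\end{equation}
shows that $L$ is coercive on the closed set $\cN$, so a minimizer exists. Put $r=|\widehat\beta^{\rm net}-\beta_0|$. The inequality $L(\widehat\beta^{\rm net})\le L(\beta^*)$ gives $cr^2-C\rho\bar\ve r\le C\rho^2\bar\ve^{\,2}$. Hence $r\le C\rho\bar\ve$, which proves part (a).

\medskip
\emph{Lower bound.} For $1\le k\le p$, there is a $1/2$-separated set $\cU_k\subset B_2$ of $k$-sparse vectors with
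\[
|\cU_k|\ge4,\qquad\log|\cU_k|\ge ck\log(ep/k).
\]
For $k\le p/4$ this is the sparse Varshamov--Gilbert bound (Massart 2007, Lemma 4.10), and for $k>p/4$ it follows from a volume bound in $\R^k$. If these give fewer than four points, use five equally spaced points on a coordinate axis instead.

Take $\tau=1$, no censoring before time 1, and $\rho_0=3m/n\le1$. For $v\in\cU_k$ and a number $r>0$, let $P_v$ have hazard
\[
\lambda(t\mid Z)=\rho_0(1+rv^\top Z).
\]
The covariate law will be centered and satisfy $|rv^\top Z|\le1/2$ and $\Sigma\succeq cI$. Then $P\{Y(1)=1\mid Z\}\ge e^{-3/2}>1/5$, so Condition~\ref{con:y} holds. Also $\rho_0/3\le\rho\le\rho_0$, so $n\rho\ge m$ and $\cE(\widehat\beta)\ge c|\widehat\beta/\rho_0-rv|^2$.

Given $Z$, put $x=rv^\top Z$. The Kullback--Leibler divergence of the outcome from that under the constant hazard $\rho_0$ is
\begin{equation}\label{eq:kl}
E(\omega\mid Z)\,\rho_0\{(1+x)\log(1+x)-x\}\le\rho_0x^2.
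\end{equation}
Suppose that some law $Q$ satisfies
\begin{equation}\label{eq:fano}
n\max_{v\in\cU_k}\KL(P_v\|Q)\le\tfrac14\log|\cU_k|.
\end{equation}
By Fano's inequality, any rule for identifying $v$ then errs with probability at least $1/4$ for some $v$. Hence every estimator has $\max_vP_v\{\cE(\widehat\beta)\ge cr^2\}\ge1/4$. We apply this to two families.

\emph{A fixed design.} Take any covariate law as in Theorem~\ref{thm:known}(b). For the present theorem, use independent signs, so that $B=1$. Let $Q$ have this covariate law and hazard $\rho_0$. We have $|rv^\top Z|\le Br\sqrt k$, and \eqref{eq:kl} gives $n\KL(P_v\|Q)\le3B^2mr^2$. All requirements are thus met by
\[
r^2=c\min\{1/k,\ k\log(ep/k)/m\},
\]
with $c$ depending only on $B$. Choose $k=\min\{s,\lceil\sqrt{m/\ell}\,\rceil\}$, so that $1/k\ge\frac12\min(1,\sqrt{\ell/m})$. If $k=s$, the second entry of the minimum is $d/m$. Otherwise $\sqrt{m/\ell}\le k\le2\sqrt m$, and
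\[
\log(ep/k)\ge\max\{1,\log(p/\sqrt m)\}\ge\ell/2,
\]
so the second entry is at least $\frac12\sqrt{\ell/m}$. We obtain a lower bound of order
\begin{equation}\label{eq:lb1}
\min\{1,\ d/m,\ \sqrt{\ell/m}\}.
\end{equation}

\emph{A truncated normal design.} Take $k=s$ and
\begin{equation}\label{eq:lb2}
r^2=c_1\min\{d/m,\ 1/\log(e+n/d)\},\qquad c_1\le1/16.
\end{equation}
Under $P_v$, let $Z$ be a standard Gaussian vector conditioned on $|rv^\top Z|\le1/2$. This truncates one direction symmetrically, at no fewer than $1/(2r)\ge2$ standard deviations. Hence $I/2\preceq\Sigma\preceq I$. Symmetric truncation can only decrease the moment generating function, so Condition~\ref{con:z} holds with $K=2$.

Let $Q$ have standard Gaussian covariates and hazard $\rho_0$. The covariates contribute
\[
-\log P(|rv^\top G|\le1/2)\le2\exp\{-1/(8r^2)\}
\]
to the divergence. Together with \eqref{eq:kl}, this gives
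\[
n\KL(P_v\|Q)\le2n(e+n/d)^{-1/(8c_1)}+3mr^2\le\{2e^{1-1/(8c_1)}+3c_1\}\,d.
\]
Thus \eqref{eq:fano} holds for a small absolute constant $c_1$. The larger of \eqref{eq:lb1} and \eqref{eq:lb2} is at least $c\psi$, which proves part (b). \qed

\medskip
For comparison, consider the Cox hazards $\rho_0\exp(rv^\top Z)$ with $v\in\cU_s$, $r\le1$, and standard Gaussian $Z$. No truncation is needed, and the expected number of events is of order $m$. Applying \eqref{eq:kl} with $x=\exp(rv^\top Z)-1$ gives $n\KL(P_v\|Q)\le Cmr^2$. The minimax squared error for the Cox coefficients is therefore at least of order $\min(1,d/m)$, for every $n$.

\subsection{Proof of Theorem \ref{thm:known}}
Part (b) is the fixed-design bound \eqref{eq:lb1} with $s=p$.

For part (a), taking $c_0$ small makes $m/\log(ep)$, and hence $n/\log(ep)$, exceed any given constant. By Lemma~\ref{lem:size}(a) and (b), $w_*(\cB_\infty)\le C\sqrt{\log(ep)}$. Apply (F1), (F2), and Markov's inequality. With probability at least $1-\alpha/2$, the event in Lemma~\ref{lem:pos}(c) holds and
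\[
\sup_{u\in\cB_\infty}|(\Pn-P)\{\omega(1+u^\top Z)\}|\le\eta\equiv C\sqrt{\log(ep)/n}.
\]
On this event, let $\beta\in\widehat\cB(\cZ)$ and $h=-\inf_{z\in\cZ}\beta^\top z$. Then $0\le h<\infty$ and $\beta\in h\cB_\infty$. Lemma~\ref{lem:pos}(a) gives $h\le C(3\rho+\eta h)$, and so $h\le C_3\rho$. Thus
\[
\beta_0\in\widehat\cB(\cZ)\subset C_3\rho\,\cB_\infty.
\]
In particular, $\widehat\cB(\cZ)$ is compact and $\widehat\beta^{\rm con}$ exists.

Let $r^2=A\psi_0$ for a constant $A\ge1$ chosen below, and take $c_0\le1/(2A)$, so that $r<1$. Define the nonrandom set
\[
\cA=(C_3\cB_\infty-\beta_0/\rho)\cap rB_2,
\]
which contains the origin. By Lemma~\ref{lem:size}(b) and \eqref{eq:fix},
\[
w_*(\cA)\le C\min\bigl\{r\sqrt p,\ \sqrt{\log(e+pr^2)}\bigr\}\le\delta_A\sqrt m\,r^2,
\]
where $\delta_A\to0$ as $A\to\infty$. Since $m\le n$ and $r<1$, also $w_*(\cA)/\sqrt n\le\delta_Ar$. By Lemma~\ref{lem:conc}, Markov's inequality, and \eqref{eq:basic}, with probability at least $1-\alpha/2$ every $v\in\cA$ with $|v|=r$ satisfies
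\[
L(\beta_0+\rho v)-L(\beta_0)\ge\rho^2r^2\bigl\{\tfrac12(c-C\delta_A)_+^2-C\delta_A\bigr\}.
\]
Choose $A$ so that the right side is positive.

Suppose that $|\widehat\beta^{\rm con}-\beta_0|>\rho r$. The segment from $\beta_0$ to $\widehat\beta^{\rm con}$ lies in $\widehat\cB(\cZ)$, so it contains a point $\beta_0+\rho v$ with $v\in\cA$ and $|v|=r$. By convexity of $L$, the loss at this point is at most $L(\beta_0)$, a contradiction. Hence $\cE(\widehat\beta^{\rm con})\le A\psi_0$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Ahlswede, R., and Winter, A. (2002), ``Strong Converse for Identification via Quantum Channels,'' \emph{IEEE Transactions on Information Theory}, 48, 569--579.
\item Balcan, M.-F., and Blum, A. (2010), ``A Discriminative Model for Semi-Supervised Learning,'' \emph{Journal of the ACM}, 57, Article 19.
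\item Bizeul, P. (2026), ``Optimal $MM^*$ Bounds for Convex Bodies,'' arXiv:2607.29458.
\item Bizeul, P., and Klartag, B. (2025), ``Distances Between Non-Symmetric Convex Bodies: Optimal Bounds up to Polylog,'' arXiv:2510.20511.
\item Bourgain, J., and Lewko, M. (2017), ``Sidonicity and Variants of Kaczmarz's Problem,'' \emph{Annales de l'Institut Fourier}, 67, 1321--1352.
\item Brazitikos, S. (2026), ``A Quantitative Reverse Harg\'e Inequality and Applications in Convex Geometry,'' arXiv:2612.43060.
\item Duncan, T. E. (1970), ``On the Calculation of Mutual Information,'' \emph{SIAM Journal on Applied Mathematics}, 19, 215--220.
\item Eldan, R. (2013), ``Thin Shell Implies Spectral Gap up to Polylog via a Stochastic Localization Scheme,'' \emph{Geometric and Functional Analysis}, 23, 532--569.
\item Eldan, R., and Lehec, J. (2014), ``Bounding the Norm of a Log-Concave Vector via Thin-Shell Estimates,'' in \emph{Geometric Aspects of Functional Analysis}, Cham: Springer, pp.~107--122.
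\item Ga\"iffas, S., and Guilloux, A. (2012), ``High-Dimensional Additive Hazards Models and the Lasso,'' \emph{Electronic Journal of Statistics}, 6, 522--546.
\item Hou, J., Bradic, J., and Xu, R. (2023), ``Treatment Effect Estimation Under Additive Hazards Models With High-Dimensional Confounding,'' \emph{Journal of the American Statistical Association}, 118, 327--342.
\item Jiang, X., Raskutti, G., and Willett, R. (2015), ``Minimax Optimal Rates for Poisson Inverse Problems With Physical Constraints,'' \emph{IEEE Transactions on Information Theory}, 61, 4458--4474.
\item Leng, C., and Ma, S. (2007), ``Path Consistent Model Selection in Additive Risk Model via Lasso,'' \emph{Statistics in Medicine}, 26, 3753--3770.
\item Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017), ``A Simple Tool for Bounding the Deviation of Random Matrices on Geometric Sets,'' in \emph{Geometric Aspects of Functional Analysis}, Cham: Springer, pp.~277--299.
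\item Lin, D. Y., and Ying, Z. (1994), ``Semiparametric Analysis of the Additive Risk Model,'' \emph{Biometrika}, 81, 61--71.
\item Lin, W., and Lv, J. (2013), ``High-Dimensional Sparse Additive Hazards Regression,'' \emph{Journal of the American Statistical Association}, 108, 247--264.
\item Liptser, R. S., and Shiryaev, A. N. (2001), \emph{Statistics of Random Processes I} (2nd ed.), Berlin: Springer.
\item Lu, C., Goeman, J., and Putter, H. (2023), ``Maximum Likelihood Estimation in the Additive Hazards Model,'' \emph{Biometrics}, 79, 1646--1656.
\item Martinussen, T., and Scheike, T. H. (2009), ``Covariate Selection for the Semiparametric Additive Risk Model,'' \emph{Scandinavian Journal of Statistics}, 36, 602--619.
\item Massart, P. (2007), \emph{Concentration Inequalities and Model Selection}, Berlin: Springer.
\item Meinshausen, N. (2013), ``Sign-Constrained Least Squares Estimation for High-Dimensional Regression,'' \emph{Electronic Journal of Statistics}, 7, 1607--1631.
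\item Montgomery-Smith, S. J. (1990), ``The Distribution of Rademacher Sums,'' \emph{Proceedings of the American Mathematical Society}, 109, 517--522.
\item Paouris, G., and Pathak, R. (2026), ``Optimal Mean Width and Metric Entropy Estimates for Convex Bodies,'' arXiv:2607.29522.
\item Peduzzi, P., Concato, J., Feinstein, A. R., and Holford, T. R. (1995), ``Importance of Events per Independent Variable in Proportional Hazards Regression Analysis II,'' \emph{Journal of Clinical Epidemiology}, 48, 1503--1510.
\item Pisier, G. (2017), ``On Uniformly Bounded Orthonormal Sidon Systems,'' \emph{Mathematical Research Letters}, 24, 893--932.
\item Sch\"utt, C. (1984), ``Entropy Numbers of Diagonal Operators Between Symmetric Banach Spaces,'' \emph{Journal of Approximation Theory}, 40, 121--128.
\item Slawski, M., and Hein, M. (2013), ``Non-Negative Least Squares for High-Dimensional Linear Models: Consistency and Sparse Recovery Without Regularization,'' \emph{Electronic Journal of Statistics}, 7, 3004--3056.
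\item Talagrand, M. (1987), ``Regularity of Gaussian Processes,'' \emph{Acta Mathematica}, 159, 99--149.
\item van Handel, R. (2025), ``On the Subgaussian Comparison Theorem,'' arXiv:2512.18588.
\item Vershynin, R. (2018), \emph{High-Dimensional Probability}, Cambridge: Cambridge University Press.
\item Yang, Y., and Barron, A. (1999), ``Information-Theoretic Determination of Minimax Rates of Convergence,'' \emph{The Annals of Statistics}, 27, 1564--1599.
\item Zhang, H., Sun, L., Zhou, Y., and Huang, J. (2017), ``Oracle Inequalities and Selection Consistency for Weighted Lasso in High-Dimensional Additive Hazards Model,'' \emph{Statistica Sinica}, 27, 1903--1920.
\end{list}

\end{document}
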